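\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\hohh}{\textit{hohh}}
\newcommand{\Type}{\mathit{Type}}
\newcommand{\hastype}{\mathit{hastype}}
\newcommand{\istype}{\mathit{istype}}
\newcommand{\lfobj}{\textit{lf-obj}}
\newcommand{\lftype}{\textit{lf-type}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\enc}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\er}[1]{\langle #1\rangle}
\newcommand{\LF}{\vdash_{\mathrm{LF}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Correctness Proof for the Strictness-Based\\
Translation of LF into Predicate Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Specifications in the Edinburgh Logical Framework (LF) can be translated
into higher-order hereditary Harrop (\hohh) formulas in which typing
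premises appear as explicit checks. Southern and Nadathur have described a
translation that omits the checks on strictly occurring variables. Their
main theorem asserts that, for a valid context and type, this translation
accepts the same terms as the one that keeps every check. We give a short
proof of the theorem. It expresses the well-formedness of types within
\hohh, and so never has to turn an \hohh\ term back into an LF object. One
proviso is needed: a variable that backchaining can instantiate must not
count as a rigid head. The printed definition does not fully enforce this,
and we show that the theorem is false without it. With the proviso, we
prove the theorem for all valid contexts and types and all terms, and for a
somewhat more liberal notion of strictness.
\end{abstract}

\section{Introduction}

The Edinburgh Logical Framework (LF) \cite{HHP} represents the judgments of
a formal system by dependent types and its derivations by objects of those
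types. A search for a derivation is then a search for an inhabitant. The
logic of higher-order hereditary Harrop (\hohh) formulas \cite{MNPS,MN},
which underlies $\lambda$Prolog, serves similar ends using predicates over
simply typed terms.

Felty and Miller related the two approaches by erasing dependencies from LF
expressions and restoring them through typing predicates \cite{FM,Felty}.
Snow, Baelde and Nadathur adapted this encoding to proof search. They also
observed that a variable need not be checked if it occurs rigidly in the
target type of its declaration \cite{SBN}. They suggested following
occurrences through the types of other variables as well, but did not build
this into their translation \cite{SBN2}. Southern and Nadathur did so,
using a recursive notion of \emph{strictness} \cite{SN,SN2}. The main
theorem of \cite[Section 5.2]{SN} states that the resulting \emph{improved}
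translation is equivalent to the \emph{naive} one that omits nothing.

The proofs in \cite{SBN,SN} pass back and forth between the two systems. An
unchecked \hohh\ term is first shown to encode an LF object. That object is
shown to have the right LF type, and its typing is then carried back to
\hohh. In \cite{SN} this takes two pairs of lemmas about strictness, a
relation between LF expressions and \hohh\ instances, the injectivity of
the encoding, and the adequacy theorem for the naive translation.

This paper makes the following contributions.
\begin{enumerate}
\item We prove the theorem without any of this apparatus. The statement
that a type is well formed is itself an \hohh\ formula, and preservation of
this property by substitution is modus ponens. LF is consulted once, to see
that the initial context and query are well formed. A single lemma then
recovers every omitted check. Beyond the elementary properties of erasure,
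the only result we import is the completeness of goal-directed proof search.

\item We identify a proviso that the theorem needs. A rigid path is
described in \cite{SN} as one that substitution cannot alter, but the
printed rules let it pass through certain variables that backchaining
instantiates. Read literally, the theorem is false. We give counterexamples
and prove the theorem with those variables excluded as heads. No
restriction is placed on the valid context, the valid type or the term.
\end{enumerate}

Several ingredients are borrowed. Following a rigid path through a generic
derivation and an instantiated one simultaneously is the idea of
\cite{SBN,SBN2}. The formulas for well-formedness are essentially those of
\cite{FM}. Using simple types to make substitution meaningful before
dependent typing is known is familiar from canonical LF \cite{WCPW,NS}.
Patterns are due to Miller \cite{Miller}, and related notions of strictness
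and redundancy appear in \cite{PS,NL,Reed}. What is new here is the
observation that the entire argument can be conducted on the erased side.

Section~\ref{sec:back} recalls the two systems. Section~\ref{sec:naive}
presents the naive translation and reads it as a type system.
Section~\ref{sec:improved} defines strictness, explains the proviso and
proves the theorem. Section~\ref{sec:concl} concludes.

\section{LF and the \hohh\ Logic}\label{sec:back}

The kinds, types and objects of LF are given by
\[
K ::= \Type \mid \Pi x{:}A.K \qquad
A ::= a \mid \Pi x{:}A.B \mid A\,M \qquad
M ::= c \mid x \mid \lambda x{:}A.M \mid M\,N
\]
and are compared up to $\beta\eta$-conversion. We treat the signature as
the initial part of the context, and refer to constants and variables alike
as \emph{names}. The typing rules, for which we write $\LF$, are the usual
ones \cite[Figure 1]{SN}. A name has its declared type or kind, and $\Type$
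is a kind. If $A$ is a type and $V$ is a type (kind) under $x:A$, then
$\Pi x{:}A.V$ is a type (kind). If $A$ is a type and $M:B$ under $x:A$,
then $\lambda x{:}A.M:\Pi x{:}A.B$. If $U:\Pi x{:}A.V$ and $M:A$, then
$U\,M:V[M/x]$. A context is valid if each declaration introduces a new name
with a type or kind that is valid relative to the earlier declarations.

The terms of \hohh\ are simply typed $\lambda$-terms modulo $\beta\eta$. We
use the goals and clauses
\[
G ::= \top \mid \mathit{At} \mid G\wedge G \mid D\supset G \mid \forall x.G
\qquad\qquad
D ::= \mathit{At} \mid G\supset D \mid \forall x.D
\]
where $\mathit{At}$ is atomic and there is no quantification over
predicates. A \emph{derivation} of a sequent $\mathcal P\longrightarrow G$
is goal-directed. It decomposes a compound goal by the right rule for its
connective. It solves an atomic goal by \emph{backchaining}: it selects a
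clause $\forall x_1.G_1\supset\cdots\forall x_n.G_n\supset\mathit{At}$ in
$\mathcal P$ and a substitution $\sigma$ for $\vec x$ such that
$\mathit{At}\,\sigma$ is the goal, and derives each
$\mathcal P\longrightarrow G_i\sigma$. We rely on the following standard
result.

\begin{theorem}[\cite{MNPS}; see also \cite{MN}]\label{thm:uniform}
For a set $\mathcal P$ of clauses and a goal $G$, the sequent
$\mathcal P\longrightarrow G$ has a derivation if and only if $G$ follows
from $\mathcal P$ in intuitionistic logic.
\end{theorem}

Throughout, bound variables are taken to be distinct and fresh, and the
free names of an expression are those of its normal form.

\section{The Naive Translation}\label{sec:naive}

\subsection{The Translation}

Let $\lfobj$ and $\lftype$ be atomic simple types, and let $P$ and $Q$
range over \emph{arbitrary} terms of type $\lftype$. We define
\emph{pretypes} and \emph{prekinds} by
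\[
A,B,C ::= P \mid \Pi x{:}B.A \qquad\qquad K ::= \Type\mid \Pi x{:}B.K .
\]
We use $V$ for either, and $U$ and $W$ for a term, pretype or prekind. Put
$\phi(P)=\lfobj$, $\phi(\Type)=\lftype$ and
$\phi(\Pi x{:}B.V)=\phi(B)\to\phi(V)$; the variable bound in $\Pi x{:}B.V$
has simple type $\phi(B)$. The \emph{erasure} $\er{\cdot}$ of a valid LF
expression replaces the annotation on each $\lambda$ by the corresponding
simple type and changes nothing else. It yields a simply typed term, a
pretype or a prekind, and it commutes with substitution and conversion.

For a term $t$ of the appropriate simple type, define
\begin{align*}
\enc{t:\Pi x{:}B.V} &= \forall x.\,\enc{x:B}\supset\enc{t\,x:V}, &
\enc{t:P} &= \hastype\ t\ P .
\end{align*}
This is the naive translation: the formula written $\enc{A}(M)$ in
\cite{SN} is $\enc{M:\er{A}}$. For use in the proof only, we add
\begin{gather*}
\enc{P:\Type} = \istype\ P, \qquad\qquad \enc{\Type:\Type}=\top,\\
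\enc{\Pi x{:}B.V:\Type} =
  \enc{B:\Type}\wedge\forall x.\,\enc{x:B}\supset\enc{V:\Type}.
\end{gather*}
Thus ``$V:\Type$'' says that $V$ is well formed, whether it is a pretype or
a prekind. All these formulas commute with substitution.

Except next to $\LF$, a \emph{context} is now any finite map $\Gamma$
taking names $h$ to pretypes or prekinds, with $h$ of simple type
$\phi(\Gamma(h))$. It is unordered and need not be well formed. Let
$\enc{\Gamma}$ consist of the clauses $\enc{h:\Gamma(h)}$. We say that the
judgment $\Gamma\vdash U:V$ \emph{holds} if
$\enc{\Gamma}\longrightarrow\enc{U:V}$ is derivable. The clauses arising
from prekinds have $\istype$ as their head, so they play no part in
deriving $\enc{t:A}$ for a pretype $A$. Without them,
$\enc{\Gamma}\longrightarrow\enc{t:A}$ is the \emph{naive sequent} of
$\Gamma\vdash t:A$.

\subsection{The Translation as a Type System}

Unfolding goal-directed search shows that the judgments that hold are
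generated by the axiom $\Gamma\vdash\Type:\Type$ and three rules:
\[
\frac{\Gamma,x{:}B\vdash t\,x:V}{\Gamma\vdash t:\Pi x{:}B.V}\ \textit{abs}
\qquad\qquad
\frac{\Gamma\vdash B:\Type\qquad\Gamma,x{:}B\vdash V:\Type}
     {\Gamma\vdash\Pi x{:}B.V:\Type}\ \textit{pi}
\]
\[
\frac{\Gamma\vdash t_1:B_1\sigma\quad\cdots\quad\Gamma\vdash t_n:B_n\sigma}
     {\Gamma\vdash h\,t_1\ldots t_n:R\sigma}\ \textit{app}
\]
In \textit{app}, $\Gamma(h)=\Pi x_1{:}B_1\ldots\Pi x_n{:}B_n.R$, where $R$
is some $P$ or $\Type$, and $\sigma=[\vec t/\vec x]$. Since $\sigma$ is
read off the term being checked, the \hohh\ signature can be left implicit.
Up to the choice of a fresh name, a judgment concludes at most one rule
instance. Hence, if it holds, so do the premises of that instance. We call
this \emph{inversion}.

\begin{lemma}\label{lem:basic}
\textup{(a)} If $\Gamma\vdash U:V$ holds and $\Gamma'$ agrees with $\Gamma$
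on the names free in $U$, then $\Gamma'\vdash U:V$ holds.
\textup{(b)} If $\Gamma\vdash y:C$ holds for a name $y$ and a pretype $C$,
then $\Gamma(y)=C$.
\end{lemma}

\begin{proof}
(a) By induction on the derivation. A rule looks up only the head of its
subject $U$, and a name free in the subject of a premise is either free in
$U$ or newly declared.

(b) By induction on the simple type of $y$. Write
$C=\Pi\vec w{:}\vec C.Q$. Inversion gives
$\Gamma,\vec w{:}\vec C\vdash y\,\vec w:Q$. Inverting again,
$\Gamma(y)=\Pi\vec w{:}\vec B.Q$ with
$\Gamma,\vec w{:}\vec C\vdash w_l:B_l$ for each $l$. The induction
hypothesis gives $C_l=B_l$.
\end{proof}

Call $\Gamma\vdash U:V$ \emph{well-posed} if $\Gamma\vdash V:\Type$ holds
and $\Gamma\vdash\Gamma(h):\Type$ holds for every $h\in\dom(\Gamma)$.
Nothing is required of $U$. The next two lemmas show that LF queries are
well-posed and that search preserves this property.

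\begin{lemma}\label{lem:lf}
If $\Gamma$ is a valid LF context and $\Gamma\LF A:\Type$, then
$\er{\Gamma}\vdash M:\er{A}$ is well-posed for every term $M$ of simple
type $\phi(\er{A})$.
\end{lemma}

\begin{proof}
Read the LF judgment that $K$ is a kind as $K:\Type$. By induction on LF
derivations, if $\Gamma\LF U:V$ then $\enc{\er{U}:\er{V}}$ follows
intuitionistically from $\enc{\er{\Gamma}}$. Indeed, the rule for a name
becomes the use of a hypothesis, and the rule for $\Type$ becomes $\top$.
The rules for $\lambda$ and $\Pi$ become introductions of $\supset$,
$\forall$ and, for $\Pi$, $\wedge$. The rules for application become
eliminations of $\forall$ and $\supset$. Apply this to $A$ and to each
declaration in $\Gamma$, and use Theorem~\ref{thm:uniform}.
\end{proof}

\begin{lemma}\label{lem:posed}
If the conclusion of a rule instance is well-posed and its first $i-1$
premises hold, then its $i$th premise is well-posed.
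\end{lemma}

\begin{proof}
For \textit{abs}, invert $\Gamma\vdash\Pi x{:}B.V:\Type$ and weaken by
Lemma~\ref{lem:basic}(a). For \textit{pi}, the only new obligation is
$B:\Type$, which is the first premise. For \textit{app}, the formula
$\enc{\Gamma(h):\Type}$ intuitionistically implies
\[
\forall x_1.\,\enc{x_1:B_1}\supset\cdots
\forall x_{i-1}.\,\enc{x_{i-1}:B_{i-1}}\supset\enc{B_i:\Type}.
\]
Instantiate it with $t_1,\ldots,t_{i-1}$ and apply it to the earlier
premises. By Theorem~\ref{thm:uniform}, $\Gamma\vdash B_i\sigma:\Type$
holds.
\end{proof}

\section{The Improved Translation}\label{sec:improved}

\subsection{Strictness and the Omission of Checks}

Every clause in a naive sequent, including those nested inside goals and
other clauses, has the form
\begin{equation}\label{eq:clause}
\enc{h:\Pi\vec x{:}\vec B.P}\;=\;
\forall x_1.\,\enc{x_1:B_1}\supset\cdots
\forall x_n.\,\enc{x_n:B_n}\supset\hastype\ (h\,\vec x)\ P .
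\end{equation}
We call $x_1,\ldots,x_n$ its \emph{clause variables} and $\enc{x_i:B_i}$
the \emph{check} for $x_i$. Clause variables are the ones that backchaining
instantiates.

Write expressions in $\eta$-long normal form, identifying a variable with
its $\eta$-expansion, and let $Z$ be a set of variables. A variable $x$
occurs \emph{$Z$-rigidly} in $U$ if $U$ has a subterm $x\,y_1\ldots y_k$ of
atomic type such that
\begin{itemize}
\item $y_1,\ldots,y_k$ are distinct variables bound in $U$ by $\lambda$ or
$\Pi$, and
\item the subterm is not inside an argument of an application whose head is
in $Z$.
\end{itemize}
Let $X=\{x_1,\ldots,x_n\}$. We say that $x_i$ is \emph{$Z$-strict} in
$\Pi\vec x{:}\vec B.P$ if it occurs $(Z\cup X)$-rigidly in $P$, or in $B_j$
for some $Z$-strict $x_j$ with $j>i$. \emph{Strict} means
$\emptyset$-strict. A substitution for variables in $Z$ changes neither the
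heads above such an occurrence nor the occurrence itself. Therefore:
\begin{equation}\label{eq:stable}
\text{if $x_i$ is $Z$-strict in $A$ and $\dom(\sigma)\subseteq Z$, then
$x_i$ is $(Z\setminus\dom(\sigma))$-strict in $A\sigma$.}
\end{equation}
A \emph{pruning} of a naive sequent replaces some checks by $\top$. The
check for $x_i$ in \eqref{eq:clause} may be replaced only if $x_i$ is
$Z$-strict in $\Pi\vec x{:}\vec B.P$, where $Z$ is the set of clause
variables of the clauses that enclose this one.

The improved translation of \cite{SN} uses a relation
$\Theta;x\sqsubset A$, in which $\Theta$ is a list of declarations. With
$Z$ as just described, its rules are the following; the first collects the
rules of \cite{SN} for base types and objects.
\begin{enumerate}
\item $\Theta;x\sqsubset P$ if $x$ occurs $(Z\cup\dom(\Theta))$-rigidly in
$P$.
\item $\Theta;x\sqsubset\Pi y{:}B.A$ if $\Theta,y{:}B;x\sqsubset A$.
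\item $\Theta_1,y{:}B,\Theta_2;x\sqsubset A$ if $\Theta_1;x\sqsubset B$ and
$\Theta_1,y{:}B,\Theta_2;y\sqsubset A$.
\end{enumerate}
The \emph{improved sequent}
$\llbracket\Gamma\rrbracket^+\longrightarrow\llbracket A\rrbracket^-(M)$ is
the naive sequent of $\er{\Gamma}\vdash M:\er{A}$ with the check for $x_i$
in each clause \eqref{eq:clause} replaced by $\top$ whenever
\[
x_1{:}B_1,\ldots,x_i{:}B_i;\ x_i\sqsubset
\Pi x_{i+1}{:}B_{i+1}\ldots\Pi x_n{:}B_n.P .
\]

This formulation builds in our \emph{proviso}: neither $x_i$ itself nor a
member of $Z$ may be a head above the occurrence. The printed translation
excludes neither, although the lemmas of \cite{SN} do exclude $x_i$. The
two versions coincide whenever no omitted check depends on such a head.

The proviso cannot be dropped. Take $e,\nat,q:\Type$, $z:\nat$,
$p:\nat\to\Type$ and
\[
c:\Pi F{:}e\to\nat.\ \bigl((\Pi x{:}e.\,p\,(F\,x))\to p\,z\bigr)\to q ,
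\]
and check $M=c\,(\lambda x.z)\,(\lambda k.\,k\,z)$ against $q$. The first
argument passes its check. The second requires $\hastype\ (k\,z)\ (p\,z)$
under the assumption
$\forall x.\,\hastype\ x\ e\supset\hastype\ (k\,x)\ (p\,(F\,x))$, with $F$
instantiated to $\lambda x.z$. The naive translation thus needs
$\hastype\ z\ e$ and rejects $M$. The printed translation takes $F$ to be a
rigid head, omits the check for $x$, and accepts $M$. The proof in
\cite{SN} misses this case because it identifies the instance of a
translated check with the translation of the instance.\footnote{Allowing
$x_i$ as a head is also unsound. Let $v:\nat\to\Type$, $b:v\,z$,
$a:v\,z\to\Type$, $T=\Pi n{:}\nat.\,\nat\to v\,n$, $g:T\to\nat$ and
$c:\Pi x{:}T.\,a\,(x\,z\,(g\,x))$. Omitting the check for $x$ lets
$c\,(\lambda n.\lambda m.b)$ pass at type $a\,b$, whereas that check
requires $b:v\,n$ for a fresh $n$.}

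It remains to match the two descriptions of strictness.

\begin{lemma}\label{lem:compare}
The improved sequent is a pruning of the naive one.
\end{lemma}

\begin{proof}
Suppose that $\Theta;x\sqsubset\Pi\vec y{:}\vec C.Q$, and put
$\Theta'=\Theta,\vec y{:}\vec C$. We show by induction that there is a
chain $x=w_0,w_1,\ldots,w_m$ in which each $w_l$ occurs
$(Z\cup\dom(\Theta'))$-rigidly in $\Theta'(w_{l+1})$, and $w_m$ occurs so
in $Q$. For $\Theta'=\vec x{:}\vec B$, this says that $x$ is $Z$-strict.

The first two rules are immediate. For the third, take the chain for
$\Theta_1;x\sqsubset B$ and cut it just before the first variable bound by
the prefix of $B$, if there is one. Its last remaining member occurs
rigidly in a domain or in the target of $B$, and hence in $B$. Append the
chain for $y$. The variables of $\Theta'$ outside $\Theta_1$ occur in
neither $\Theta_1$ nor $B$, so excluding them as heads makes no difference.
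\end{proof}

\subsection{Recovering the Omitted Checks}

The following lemma says that, in a well-posed judgment, the premises of
\textit{app} for strict variables hold automatically. It assumes nothing
about the other arguments.

\begin{lemma}\label{lem:strict}
Let $\Gamma(h)=\Pi\vec x{:}\vec B.P$ and $\sigma=[\vec t/\vec x]$, and
suppose that $\Gamma\vdash h\,\vec t:P\sigma$ is well-posed. If $x_i$ is
strict in $\Gamma(h)$, then $\Gamma\vdash t_i:B_i\sigma$ and
$\Gamma\vdash B_i\sigma:\Type$ hold.
\end{lemma}

\begin{proof}
By downward induction on $i$. Let $\Theta=\vec x{:}\vec B$ and
$X=\dom(\Theta)$. The variable $x_i$ occurs $X$-rigidly in some $U$ that is
either $P$ or $B_j$ for a strict $x_j$ with $j>i$. Then
$\Gamma\vdash U\sigma:\Type$ holds, by well-posedness or by the induction
hypothesis. Also $\Gamma,\Theta\vdash U:\Type$ holds, by inverting
$\Gamma\vdash\Gamma(h):\Type$ and weakening.

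We descend from the root of $U$ to the occurrence of $x_i$, maintaining two
judgments
\[
J:\quad\Gamma,\Theta,\Delta\vdash W:V
\qquad\qquad
J':\quad\Gamma,\Delta\sigma\vdash W\sigma:V\sigma
\]
such that both hold and $J'$ is well-posed. Here $W$ is the subexpression
reached, and $\Delta$ declares the variables bound above it. We start with
$W=U$, $V=\Type$ and $\Delta$ empty.

\smallskip
\noindent\emph{The occurrence has not been reached.}
Then $W$ is a $\Pi$-expression, an abstraction, or an application whose
head is not in $X$. In each case, applying $\sigma$ to the rule instance
for $J$ and deleting $\Theta$ gives the rule instance for $J'$. For
\textit{app}, this is because the head is declared either in $\Gamma$,
which does not mention $X$, or in $\Delta$, to which $\sigma$ is also
applied. Pass to the premise of $J$ containing the occurrence and to the
corresponding premise of $J'$. All premises hold by inversion, and the
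chosen premise of $J'$ is well-posed by Lemma~\ref{lem:posed}.

\smallskip
\noindent\emph{The occurrence has been reached.}
Now $W=x_i\,y_1\ldots y_k$ for distinct $y_l\in\dom(\Delta)$, and $V$ is
some $Q$. As the $y_l$ are not free in $B_i$, we may use them to name its
binders. Inverting $J$ then gives
\[
B_i=\Pi y_1{:}C_1\ldots\Pi y_k{:}C_k.Q
\qquad\text{and}\qquad
\Gamma,\Theta,\Delta\vdash y_l:C_l\quad(1\le l\le k).
\]
By Lemma~\ref{lem:basic}(b), $\Delta(y_l)=C_l$. Since $J'$ holds and is
well-posed, we therefore have
\[
\Gamma,\Delta\sigma\vdash t_i\,\vec y:Q\sigma,\qquad
\Gamma,\Delta\sigma\vdash Q\sigma:\Type,\qquad
\Gamma,\Delta\sigma\vdash C_l\sigma:\Type .
\]
No variable of $\Delta$ is free in $t_i$ or in $B_i\sigma$. By
Lemma~\ref{lem:basic}(a), we can thus replace $\Delta\sigma$ by
$y_1{:}C_1\sigma,\ldots,y_k{:}C_k\sigma$ in the first two judgments, and by
the first $l-1$ of these declarations in the third. Now $k$ uses of
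\textit{abs} give $\Gamma\vdash t_i:B_i\sigma$, and $k$ uses of \textit{pi}
give $\Gamma\vdash B_i\sigma:\Type$.
\end{proof}

We can now prove the theorem. Its second part is the main theorem of
\cite{SN}, under our proviso.

\begin{theorem}\label{thm:main}
\textup{(a)} Let $\Gamma\vdash t:A$ be well-posed, with $A$ a pretype, and
let $S$ be any pruning of its naive sequent. Then $S$ is derivable if and
only if $\Gamma\vdash t:A$ holds.

\textup{(b)} Let $\Gamma$ be a valid LF context, let $\Gamma\LF A:\Type$,
and let $M$ be any \hohh\ term of simple type $\phi(\er{A})$. Then the
naive sequent of $\er{\Gamma}\vdash M:\er{A}$ is derivable if and only if
the improved sequent
$\llbracket\Gamma\rrbracket^+\longrightarrow\llbracket A\rrbracket^-(M)$,
formed subject to the proviso, is derivable.
\end{theorem}

\begin{proof}
Part (b) follows from part (a) by Lemmas~\ref{lem:lf} and
\ref{lem:compare}. We prove (a).

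\smallskip
\noindent\emph{Completeness.}
In a derivation of the naive sequent, replace each subderivation for a
pruned check by the rule for $\top$. The result is a derivation of $S$.

\smallskip
\noindent\emph{Soundness.}
We use induction on the derivation of $S$.

\smallskip
\noindent\emph{The pretype $A$ is $\Pi x{:}B.A'$.}
The derivation ends with the right rules for $\forall$ and $\supset$,
applied to a pruning of the naive sequent of $\Gamma,x{:}B\vdash t\,x:A'$.
This judgment is well-posed by Lemma~\ref{lem:posed}, so it holds by the
induction hypothesis. Apply \textit{abs}.

\smallskip
\noindent\emph{The pretype $A$ is a term of type $\lftype$.}
The derivation ends by backchaining on the pruned clause for some $h$ with
$\Gamma(h)=\Pi\vec x{:}\vec B.P$. Thus $t=h\,\vec t$ and $A=P\sigma$ for
$\sigma=[\vec t/\vec x]$. We establish the premises
$\Gamma\vdash t_i:B_i\sigma$ of \textit{app} from left to right. If the
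check for $x_i$ was replaced by $\top$, then $x_i$ is strict and
Lemma~\ref{lem:strict} applies. Otherwise there is a subderivation whose
goal is the $\sigma$-instance of that check, possibly with nested checks
pruned. Those were pruned relative to sets $Z$ containing $\vec x$. By
\eqref{eq:stable}, the subderivation therefore derives a pruning of the
naive sequent of $\Gamma\vdash t_i:B_i\sigma$. This judgment is well-posed
by Lemma~\ref{lem:posed}, since the earlier premises hold. So it holds by
the induction hypothesis.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that the checks on strict variables can be omitted from the
translation of valid LF specifications and queries, provided that no
instantiable variable is treated as a rigid head. The proof is short
because the well-formedness it relies on can be stated for arbitrary simply
typed terms. Whether those terms encode LF objects is a question that never
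arises.

Prunings are somewhat more general than the improved translation. They
admit occurrences in the domains of a strict variable's type, and they
allow $\Pi$-bound variables to serve as pattern arguments. Moreover, the
soundness argument needs only that each skipped check belongs to a strict
variable of $\Gamma(h)$ at the time of backchaining. It therefore also
applies if strictness is recomputed after each instantiation.

We have not considered queries whose types contain existential variables.
Such queries need not be well-posed when search begins, and it would be
interesting to see whether the method extends to them.

\begin{thebibliography}{99}

\bibitem{Felty}
A.~Felty. Encoding dependent types in an intuitionistic logic. In
\emph{Logical Frameworks}. Cambridge University Press, 1991.

\bibitem{FM}
A.~Felty and D.~Miller. Encoding a dependent-type $\lambda$-calculus in a
logic programming language. In \emph{CADE-10}, LNAI 449, pages 221--235.
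Springer, 1990.

\bibitem{HHP}
R.~Harper, F.~Honsell, and G.~Plotkin. A framework for defining logics.
\emph{Journal of the ACM}, 40(1):143--184, 1993.

\bibitem{Miller}
D.~Miller. A logic programming language with lambda-abstraction, function
variables, and simple unification. \emph{Journal of Logic and Computation},
1(4):497--536, 1991.

\bibitem{MN}
D.~Miller and G.~Nadathur. \emph{Programming with Higher-Order Logic}.
Cambridge University Press, 2012.

\bibitem{MNPS}
D.~Miller, G.~Nadathur, F.~Pfenning, and A.~Scedrov. Uniform proofs as a
foundation for logic programming. \emph{Annals of Pure and Applied Logic},
51:125--157, 1991. See also the authors' erratum to the proof of Lemma~11.

\bibitem{NS}
G.~Nadathur and M.~Southern. A logic for reasoning about LF specifications.
arXiv:2107.00111, 2021.

\bibitem{NL}
G.~C. Necula and P.~Lee. Efficient representation and validation of proofs.
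In \emph{LICS}, 1998.

\bibitem{PS}
F.~Pfenning and C.~Sch\"urmann. Algorithms for equality and unification in
the presence of notational definitions. In \emph{TYPES 1998}, LNCS 1657.
Springer.

\bibitem{Reed}
J.~Reed. Redundancy elimination for LF. \emph{Electronic Notes in
Theoretical Computer Science}, 199:89--106, 2008.

\bibitem{SBN}
Z.~Snow, D.~Baelde, and G.~Nadathur. A meta-programming approach to
realizing dependently typed logic programming. In \emph{PPDP}, pages
187--198, 2010.

\bibitem{SBN2}
Z.~Snow, D.~Baelde, and G.~Nadathur. Redundancies in dependently typed
lambda calculi and their relevance to proof search. arXiv:1007.0779, 2010.

\bibitem{SN}
M.~Southern and G.~Nadathur. Translating specifications in a dependently
typed lambda calculus into a predicate logic form. arXiv:1310.8568, 2013.

\bibitem{SN2}
M.~Southern and G.~Nadathur. A $\lambda$Prolog based animation of Twelf
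specifications. arXiv:1407.1545, 2014.

\bibitem{WCPW}
K.~Watkins, I.~Cervesato, F.~Pfenning, and D.~Walker. A concurrent logical
framework I: Judgments and properties. Technical Report CMU-CS-02-101,
Carnegie Mellon University, 2002.

\end{thebibliography}
\end{document}
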